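# Counting Markov Blanket Structures by Deleting the Target

Claude

*Autonomous unpublished manuscript*

## Abstract

Visweswaran and Cooper expressed the number of Markov blanket (MB) structures of a target variable as a double sum over the numbers of nodes of different types. We derive their formula from one observation. Deleting the target leaves an arbitrary directed acyclic graph, and in restoring the target there are three choices at each source of that graph and no choice elsewhere. The formula then comes from the same identity that counts Bayesian network (BN) structures, evaluated at 2 instead of −1, and it reduces to a single sum. We also prove the exponential growth that those authors observed numerically: for $n$ variables, the ratio of BN structures to MB structures is of order $n2^n$.

## 1. INTRODUCTION

Many learning problems concern a single target variable, and only the part of a model that is near the target is needed to predict it. In a Bayesian network (BN), this part consists of the target's parents, its children, and the other parents of its children. These nodes form the *Markov blanket* (MB) of the target (Pearl 1988). An algorithm may therefore search over structures for the MB alone, and it is natural to ask how much smaller the search space becomes.

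A formula for the number of MB structures was given by Visweswaran and Cooper (Visweswaran and Cooper 2014). Their derivation, the only one we know of, is already elementary. It divides the nodes by type, multiplies a multinomial coefficient by separate counts for three families of arcs, and sums over two indices. The formula is evaluated with the help of the recurrence for BN structures, which rests on a separate counting argument (Robinson 1973; Stanley 1973).

We show that the counting argument for BN structures is the only one needed. MB structures on $n$ nodes are simply BN structures on $n-1$ nodes in which each source carries one of three labels. Counting acyclic graphs with marked sources is a classical method (Robinson 1973; Gessel 1996; de Panafieu and Dovgal 2019). The closest result is due to Liskovets, who gave the formula and asymptotics for two labels in connection with a problem in topology (Liskovets 2008). Our contribution is the correspondence with MB structures and its consequences.

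Section 2 proves the classical identity, and Section 3 defines MB structures. Section 4 gives the new derivation. Section 5, on which that derivation does not depend, compares the two search spaces, and Section 6 summarizes.

## 2. BAYESIAN NETWORKS

A *BN structure* is a directed acyclic graph (DAG) with one node for each variable. If it has an arc $X\to Y$, then $X$ is a *parent* of $Y$ and $Y$ is a *child* of $X$. A *source* is a node with no parents. We write $\mathcal D_m$ for the set of DAGs on $m$ given nodes, $BN(m)$ for their number, and $s(D)$ for the number of sources of $D$. The empty graph gives $BN(0)=1$.

The identity behind Robinson's count of DAGs is

$$\sum_{D\in\mathcal D_m}(1+x)^{s(D)}=\sum_{k=0}^{m}\binom mk x^k\,2^{k(m-k)}BN(m-k). \tag{1}$$

To prove it, note that the left side counts pairs $(D,K)$, where $K$ is a set of sources of $D$, with weight $x^{|K|}$. For a given $K$ of size $k$, the graph $D$ consists of any DAG on the other $m-k$ nodes and any set of arcs from $K$ to those nodes. Such arcs create no cycle, since no arc enters $K$. This gives the right side. ∎

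Every nonempty DAG has a source, so for $m\ge1$ the left side vanishes at $x=-1$. This yields the recurrence of Robinson and Stanley:

$$BN(m)=\sum_{k=1}^{m}(-1)^{k+1}\binom mk 2^{k(m-k)}BN(m-k). \tag{2}$$

## 3. MARKOV BLANKETS

Fix a target $T$ in a domain of $n$ variables. An *MB structure* is a DAG on the domain in which **every arc ends at $T$ or at a child of $T$**. We write $MB(n)$ for the number of these labeled graphs. They also appear in work on classifiers under the name class-focused DAGs (Acid, de Campos et al. 2005).

These are exactly the graphs that Visweswaran and Cooper count. They permit arcs from parents of $T$ to $T$, and arcs into children of $T$ from the target, parents, children, and spouses. A spouse is any remaining node with an arc to a child. Their list thus covers every possible arc into $T$ or into a child, and no others. Nodes outside the MB are isolated.

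## 4. COUNTING MARKOV BLANKET STRUCTURES BY SOURCES

For every $n\ge1$ and every choice of target,

$$MB(n)=\sum_{D\in\mathcal D_{n-1}}3^{s(D)}=\sum_{k=0}^{n-1}\binom{n-1}{k}2^k\,2^{k(n-1-k)}BN(n-1-k). \tag{3}$$

To prove this, take a DAG $D$ on the nodes other than $T$, and count the ways of attaching $T$ to obtain an MB structure. A node with an incoming arc in $D$ must become a child of $T$. A source of $D$ may become a parent of $T$, a child of $T$, or neither. All $3^{s(D)}$ choices are valid: every arc ends at $T$ or at a child, and no cycle passes through $T$ because its parents have no incoming arcs. This proves the first equality. The second is Equation 1 at $x=2$. ∎

The formula of Visweswaran and Cooper is Equation 3 with the factor $2^k$ expanded. Substituting $2^k=\sum_{n_p+n_{so}=k}k!/(n_p!\,n_{so}!)$ and writing $n_c=n-1-n_p-n_{so}$ gives

$$MB(n)=\sum_{n_p=0}^{n-1}\ \sum_{n_{so}=0}^{n-1-n_p}\frac{(n-1)!}{n_p!\,n_c!\,n_{so}!}\,2^{n_cn_p}\,2^{n_cn_{so}}\,BN(n_c). \tag{4}$$

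This is their Equation 2. (Its inner upper limit is printed as $n-n_p-0$, and should read $n-n_p-1$ so that $n_c\ge0$.)

The argument also identifies the individual terms. Give weight $p$ to each parent of $T$ and weight $q$ to each non-target node that is not adjacent to $T$. The three choices at a source then have total weight $1+p+q$, so Equation 1 applies with $x=p+q$. The coefficient of $p^{n_p}q^{n_{so}}$ is the summand of Equation 4. That summand therefore counts the structures with $n_p$ parents, $n_c$ children, and $n_{so}$ spouses and isolated nodes.

For example, with three variables there are three DAGs on the two non-target nodes. The one without arcs has two sources, and the other two have one each. Hence $MB(3)=9+3+3=15$. With four variables, the single sum gives $MB(4)=25+72+48+8=153$.

Computing $MB(n)$ takes $O(n^2)$ arithmetic operations, matching the original bound. The binomial coefficients, the powers of 2, and the values $BN(0),\dots,BN(n-1)$ from Equation 2 can all be tabulated within that bound. Equation 3 then has $n$ terms, whereas Equation 4 has $n(n+1)/2$.

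## 5. THE RATIO OF BAYESIAN NETWORK STRUCTURES TO MARKOV BLANKET STRUCTURES

From the values for $n\le22$, Visweswaran and Cooper suggested that $BN(n)/MB(n)$ grows exponentially. In fact, for every $n\ge2$,

$$\frac{n2^n}{44}<\frac{BN(n)}{MB(n)}\le\frac{n2^n}{6}. \tag{5}$$

To prove this, we compare both counts with $BN(n-1)$. Put $b_m=BN(m)\big/\big(m!\,2^{\binom m2}\big)$. Taking the coefficient of $x^k$ in Equation 1 and using $\binom m2=\binom k2+k(m-k)+\binom{m-k}2$ gives

$$\frac1{m!\,2^{\binom m2}}\sum_{D\in\mathcal D_m}\binom{s(D)}k=\frac{b_{m-k}}{k!\,2^{\binom k2}},\qquad 0\le k\le m. \tag{6}$$

Every integer $s\ge1$ satisfies $s-\binom s2\le1\le s$. Summing these inequalities over $\mathcal D_m$ gives

$$b_{m-1}-\tfrac14b_{m-2}\le b_m\le b_{m-1},\qquad m\ge2.$$

Since $b_0=b_1=1$, induction gives $b_m\ge b_{m-1}/2$ for all $m\ge1$. Indeed, if $b_{m-2}\le2b_{m-1}$, the left side above is at least $b_{m-1}/2$. Therefore

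$$n2^{n-2}\le\frac{BN(n)}{BN(n-1)}=n2^{n-1}\frac{b_n}{b_{n-1}}\le n2^{n-1}. \tag{7}$$

By Equation 3, $MB(n)/BN(n-1)$ is the average of $3^{s(D)}$ over $\mathcal D_{n-1}$, which is at least 3. Expanding $3^s=\sum_k2^k\binom sk$, and using Equation 6 and $b_{n-1-k}\le2^kb_{n-1}$, we obtain

$$3\le\frac{MB(n)}{BN(n-1)}=\sum_{k=0}^{n-1}\frac{2^k}{k!\,2^{\binom k2}}\,\frac{b_{n-1-k}}{b_{n-1}}\le\sum_{k=0}^\infty\frac{4^k}{k!\,2^{\binom k2}}<11. \tag{8}$$

For the last inequality, the series begins $1+4+4+\frac43$, and each later term is at most one eighth of its predecessor. Its sum is thus at most $9+\frac43\cdot\frac87<11$. Equations 7 and 8 together give Equation 5. ∎

Equation 8 also shows that $MB(n)$ grows faster than any exponential in $n$. The reason is that $BN(n-1)\ge2^{\binom{n-1}2}$, as one sees by counting the DAGs consistent with one fixed ordering of the nodes.

The limiting constant follows from the known estimate $b_m\sim\lambda\omega^{-m}$, where $\lambda=1.74106\ldots$ and $\omega=1.48807\ldots$ (Robinson 1973; Stanley 1973; see Liskovets 2008, Equation 8). This is the only result that we use without proof. It gives $b_{n-1-k}/b_{n-1}\to\omega^k$ for each fixed $k$. Dominated convergence in Equation 8, together with the equality in Equation 7, then yields

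$$\frac{BN(n)}{MB(n)}\sim\frac{n2^n}{c},\qquad c=2\omega\sum_{k=0}^\infty\frac{(2\omega)^k}{k!\,2^{\binom k2}}\approx20.216.$$

Table 1 shows that this approximation is already close for small domains.

**Table 1:** Counts from Equations 2 and 3. The last column tends to $c$.

| $n$ | $BN(n)$ | $MB(n)$ | $n2^n\,MB(n)/BN(n)$ |
|---|---|---|---|
| 2 | 3 | 3 | 8.00 |
| 3 | 25 | 15 | 14.40 |
| 4 | 543 | 153 | 18.03 |
| 5 | 29,281 | 3,567 | 19.49 |
| 6 | 3,781,503 | 196,833 | 19.99 |
| 7 | 1,138,779,265 | 25,604,415 | 20.15 |

## 6. SUMMARY

An MB structure is a DAG on the non-target variables together with a three-way choice at each source. One identity consequently counts both BN structures, at $x=-1$, and MB structures, at $x=2$. The same description shows that $MB(n)$ lies between $3\,BN(n-1)$ and $11\,BN(n-1)$ for $n\ge2$. Restricting a search to MB structures therefore shrinks the space by a factor of order $n2^n$, which is, up to a constant, the effect of removing one variable from the domain.

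## References

Acid, S., L. M. de Campos and J. G. Castellano (2005). Learning Bayesian network classifiers: searching in a space of partially directed acyclic graphs. Machine Learning **59**: 213–235.

de Panafieu, É. and S. Dovgal (2019). Symbolic method and directed graph enumeration. arXiv:1903.09454.

Gessel, I. M. (1996). Counting acyclic digraphs by sources and sinks. Discrete Mathematics **160**: 253–258.

Liskovets, V. A. (2008). More on counting acyclic digraphs. arXiv:0804.2496.

Pearl, J. (1988). Probabilistic Reasoning in Intelligent Systems. San Mateo, California, Morgan Kaufmann.

Robinson, R. W. (1973). Counting labeled acyclic digraphs. In F. Harary (ed.), New Directions in the Theory of Graphs. New York, Academic Press: 239–273.

Stanley, R. P. (1973). Acyclic orientations of graphs. Discrete Mathematics **5**: 171–178.

Visweswaran, S. and G. F. Cooper (2014). Counting Markov blanket structures. arXiv:1407.2483.
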